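# Exact error rates and locking for a statistical finite element method with a discrepancy term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical finite element method (statFEM) adds a Gaussian discrepancy term to a finite element solution with a Gaussian source and conditions the sum on $n$ noisy point measurements. The error bound of Karvonen, Cirak and Girolami for this method contains a discretisation term that grows like $n^{3/2}$. We determine the expected $L^2$-error up to constant factors, jointly in $n$ and the mesh size $h$, in the worst case over Sobolev balls of true sources and prior means. We consider linear elements for coercive elliptic equations on smooth convex domains of dimension at most three, with fixed noise variance and Sobolev priors in the smoothness range of those authors. Meshes and points are quasi-uniform, and points and errors are taken in the meshed domain. The error tends to zero uniformly in $h$, but it need not be monotone in $h$: when the source prior oversmooths, refining the mesh can cost a power of $n$. We also prove that the method locks. For well-specified smoothness, the posterior of the finite element component collapses to the zero function if and only if $nh^4\to\infty$, even if the prior mean is the true source. For the one-dimensional Poisson equation on uniform grids we compute the limiting bias at this threshold.

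## 1. Introduction

A finite element model of a physical system is rarely exact, and measurements of the system are rarely complete. The statistical finite element method [9] combines the two sources of information. In its basic form, the source in an elliptic equation $\mathcal Lu=f$ is given a Gaussian process (GP) prior, which a finite element solver maps to a prior for the response. Following Kennedy and O'Hagan [11], an independent GP, the *discrepancy term*, is added to represent what the equation misses. The sum is then conditioned on the data.

Karvonen, Cirak and Girolami [10] analysed this procedure for $n$ noisy evaluations of a deterministic response $u_t=\mathcal L^{-1}f_t$. Suppose that the reproducing kernel Hilbert spaces (RKHSs) of the source and discrepancy priors are the Sobolev spaces $H^{k_1}$ and $H^r$. Suppose also that $f_t$ and its prior mean have smoothness $k_2$, where $k_1\ge r-2\ge k_2>d/2$. For quasi-uniform points, Theorem 5 of [10] bounds the expected $L^2$-error of the posterior mean by a regression term plus a multiple of

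$$n_{\rm FE}^{-q}\,n^{3/2}.\tag{1}$$

Here $n_{\rm FE}$ is the number of basis functions and $q$ the order of the finite element approximation. This bound suggests that the mesh must be refined quickly as data accumulate, and that refinement always helps.

We find the quantity that should replace (1) for linear elements. It shows that neither suggestion is correct. The reason is that a piecewise linear function has gradient jumps, which a smooth discrepancy term can imitate only at a high cost. Sufficiently many data reveal that $u_t$ has no such jumps. The posterior then tries to switch the finite element model off, and the discretisation error is determined by how well it succeeds.

### 1.1. Contributions

We work with linear elements in dimension $d\le3$, a coercive operator on a smooth convex domain, integer smoothness parameters in the above range, and fixed hyperparameters. The mesh, of size $h$, and the points are quasi-uniform. Points and errors are taken in the meshed domain, which is the whole domain if $d=1$. We require that $n$ be large and $h$ small, but impose no relation between them. Put

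$$\ell=n^{-1/(2r)},\qquad \tau=nh\min\{h,\ell\}^3,\qquad \theta=k_2/k_1.\tag{2}$$

- Theorem 1 shows that the worst-case error over Sobolev balls of sources and prior means has the exact order $R_n+F(n,h)$, where
$$R_n=n^{-\frac12+\frac d{4r}}+n^{-\frac{k_2+2}{2r}},\qquad F(n,h)=n^{-\frac12}\min\big\{\tau^{\frac{1-\theta}2},\ \tau^{-\frac12}h^{k_2-2k_1}\big\}.\tag{3}$$
Without discretisation the order is $R_n$.
- Corollary 1 shows that the error tends to zero uniformly in $h$, and that (1) can be deleted if $k_1=r-2$. In general it cannot be deleted. In the example of Section 4, a fixed mesh gives the rate $n^{-5/12}$, whereas $n_{\rm FE}\asymp n^{1/14}$ gives only $n^{-5/14}$.
- Theorem 2 concerns the finite element component of the posterior when smoothness is well specified. Its expected posterior second moment has the exact order $1/(1+\tau)$, so it collapses to zero precisely when $nh^4\to\infty$. We call this *locking*. It does not occur without discretisation.
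- Theorem 3 treats the threshold for the one-dimensional Poisson equation on uniform grids. There the mesh acts on the expected posterior mean as a spurious penalty $nh^4\|f\|_{L^2}^2/(720\sigma_\varepsilon^2)$ on the source, where $\sigma_\varepsilon^2$ is the noise variance.

Our central tool is Proposition 1, a two-sided estimate of the residual that remains when the discrepancy term is fitted to a finite element function.

### 1.2. Related work

Besides [10], the closest analysis of statFEM is that of Papandreou et al. [12], who prove Wasserstein bounds of order $h^2$ for a fixed observation operator. Chen, Zhang and Zou [6] give upper bounds in $n$ and $h$ for discretised Tikhonov regularisation of source problems. Sanz-Alonso and Yang [14, 15] give sufficient mesh conditions for regression with finite element Matérn priors. These analyses have no discrepancy term. The criterion used in [14], that the mean square error of the discretised prior be at most of order $1/n$, corresponds to $nh^4\lesssim1$. The sufficiency of this scale in Theorem 2(iii) is thus expected, and what is new is the behaviour at and beyond it. Poot et al. [13] examine numerically how the statFEM discrepancy term accounts for discretisation error.

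The rate $R_n$ is familiar from GP regression with Sobolev kernels [5, 21, 23, 24], and we claim no novelty for its form. We derive it by the sampling and eigenvalue method of Utreras [20].

Confounding between a model and its discrepancy term is well known [4]. Tuo and Wu [18] and Tuo, Wang and Wu [17] showed that Kennedy–O'Hagan calibration minimises the RKHS norm of the residual in the limit, and prediction is studied in [19]. The limit theorems of [17, 18] assume that the residual belongs to the RKHS, which fails for linear elements. Theorem 3 finds the term that must then be added. The word locking is borrowed from finite element analysis [2], and our use of gradient jumps and bubble functions comes from a posteriori error estimation [22].

## 2. Statistical finite element methods

Let $\Omega\subset\mathbb R^d$ and consider the equation $\mathcal Lu=f$ with $u=0$ on $\partial\Omega$, where

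$$\mathcal Lu=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_ju)+\sum_{i=1}^db_i\partial_iu+cu,\qquad a_{ij}=a_{ji}.$$

We write $\mathcal B$ for the associated bilinear form and $S=\mathcal L^{-1}$ for the solution operator. The RKHS of a kernel $K$ on $\Omega$ is denoted $\mathcal H(K)$ and its norm $\|\cdot\|_K$.

**Assumption 1 (Regularity).** We have $d\le3$, and $k_1,k_2,r$ are integers with $k_1\ge r-2\ge k_2>d/2$. The domain $\Omega$ is bounded and convex and has a $C^{k_1+2}$ boundary. The operator $\mathcal L$ is uniformly elliptic with coefficients in $C^{k_1+1}(\bar\Omega)$, and $\mathcal B$ is coercive on $H_0^1(\Omega)$. The spaces $\mathcal H(K)$ and $\mathcal H(K_d)$ are norm-equivalent to $H^{k_1}(\Omega)$ and $H^r(\Omega)$, respectively.

Matérn kernels of orders $k_1-d/2$ and $r-d/2$ satisfy the last requirement.

### 2.1. Finite elements and data

**Assumption 2 (Mesh and points).** Fix $C_{\rm qu}\ge1$.

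- $\mathcal T_h$ is a conforming simplicial mesh of a convex polytope $\Omega_h\subset\Omega$. Its boundary vertices lie on $\partial\Omega$, and $\Omega\setminus\Omega_h$ lies within distance $C_{\rm qu}h^2$ of $\partial\Omega$.
- Each simplex has diameter at most $h$ and contains a ball of radius $h/C_{\rm qu}$.
- The points $X=\{x_1,\dots,x_n\}\subset\Omega_h$ are at least $n^{-1/d}/C_{\rm qu}$ apart, and their fill-distance in $\Omega_h$ is at most $C_{\rm qu}n^{-1/d}$.

Let $V_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$. Its dimension is $n_{\rm FE}\asymp h^{-d}$. The Galerkin solution $S_hf\in V_h$ is defined by $\mathcal B(S_hf,\phi)=\int_\Omega f\phi$ for all $\phi\in V_h$.

The data $Y=(y_1,\dots,y_n)$ are

$$y_i=u_t(x_i)+\varepsilon_i,\qquad u_t=Sf_t,$$

where $f_t$ is deterministic, the $\varepsilon_i\sim\mathrm N(0,\sigma_\varepsilon^2)$ are independent, and $\sigma_\varepsilon>0$ is fixed. The symbol $\mathbb E$ denotes expectation over the noise.

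### 2.2. Gaussian process inference

Let $f_{\rm GP}\sim\mathrm{GP}(m,K)$ and $v_{\rm GP}\sim\mathrm{GP}(m_d,K_d)$ be independent. The statFEM prior for $u_t$ is $S_hf_{\rm GP}+v_{\rm GP}$. Write $m_h=S_hm+m_d$ for its mean and $K_h$ for its covariance kernel. The posterior mean is

$$\hat u_h(x)=m_h(x)+K_h(x,X)^{\mathsf T}\big(K_h(X,X)+\sigma_\varepsilon^2I_n\big)^{-1}\big(Y-m_h(X)\big).\tag{4}$$

This is the function $m^{\rm FE}_{d;u\mid\mathbf Y}$ of [10].

We call $S_hf_{\rm GP}$ the *model component*. It is the part of the response that the method attributes to the equation. We write $\bar u_h$ for its posterior mean and $\mathrm{Var}_h$ for the integral over $\Omega_h$ of its posterior variance, which does not depend on $Y$. Replacing $S_h$ by $S$ defines the undiscretised quantities $\hat u_0$, $\bar u_0$ and $\mathrm{Var}_0$.

## 3. Main Results

From now on $\|\cdot\|$ is the norm of $L^2(\Omega_h)$. We write $a\lesssim b$ if $a\le Cb$ whenever $n\ge n_0$ and $h\le h_0$, and $a\asymp b$ if also $b\lesssim a$. The constants $C$, $n_0$ and $h_0\le1$ depend only on the objects in Assumption 1, on $C_{\rm qu}$ and on $\sigma_\varepsilon$. Full proofs are in Section 6.

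### 3.1. The exact order of the error

Define

$$\mathcal E_h=\sup\Big\{\mathbb E\|u_t-\hat u_h\|\ :\ \|f_t\|_{H^{k_2}(\Omega)}\le1,\ \|m\|_{H^{k_2}(\Omega)}\le1,\ \|m_d\|_{H^{k_2+2}(\Omega)}\le1\Big\},$$

and define $\mathcal E_0$ in the same way with $\hat u_0$. These are the Sobolev spaces that appear in Theorems 4 and 5 of [10].

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $R_n$ and $F$ be as in (3). Then*

$$\mathcal E_0\asymp R_n\qquad\text{and}\qquad\mathcal E_h\asymp R_n+F(n,h).$$

**Proof sketch.** Fitting the discrepancy term to $S_h\psi$ leaves a residual of size at least $(\tau/n)^{1/2}\|P\psi\|$, where $P$ is the $L^2$-projection onto $V_h$. To reduce this residual, the posterior uses the source prior to cancel $m$. It can afford to do so up to the frequency $\tau^{1/(2k_1)}$. The higher frequencies of $m$ produce the first term in the minimum in (3). The second term takes over when every frequency that the mesh resolves is affordable. ∎

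The lower bound holds for *every* mesh and point set that satisfy Assumption 2. In terms of

$$h_*=\ell^{(2r-3)/(2k_1+1)}\ \ge\ \ell,$$

the discretisation term is

$$F(n,h)=\begin{cases}n^{-\theta/2}\,h^{2(1-\theta)}&\text{if }h\le\ell,\\[2pt] n^{-\theta/2}\,(h\ell^3)^{(1-\theta)/2}&\text{if }\ell\le h\le h_*,\\[2pt] n^{-1}\,\ell^{-3/2}\,h^{-(2k_1-k_2+1/2)}&\text{if }h\ge h_*.\end{cases}\tag{5}$$

It is non-decreasing in $h$ up to $h_*$ and decreasing afterwards. Its maximum is $n^{-\gamma}$, where

$$\gamma=\frac1{4r}\Big(3+(2r-3)\frac{2k_2+1}{2k_1+1}\Big).$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

(i) *Uniformly in $h\le h_0$ we have $\mathcal E_h\lesssim n^{-1/2+d/(4r)}+n^{-\gamma}$. This order is attained when $h\asymp h_*$.*

(ii) *If $k_1=r-2$, then $\mathcal E_h\asymp\mathcal E_0$ uniformly in $h\le h_0$.*

(iii) *Let $k_1>r-2$, and let either $d=1$ or $r\ge k_2+2+d/2$. Then $\mathcal E_h/\mathcal E_0$ stays bounded as $n\to\infty$ for each fixed $h\le h_0$, but grows like a positive power of $n$ when $h\asymp h_*$.*

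**Remark 1.** The loss in (iii) does not require a wrong prior mean. The proof shows that it persists when the supremum is restricted to $f_t=m$ and $m_d=0$, in which case $\hat u_0$ is unbiased. Nor does it require a prior that varies with $n$. For any sequence of admissible points and meshes with $h\asymp h_*$, there is a single $m\in H^{k_2}(\Omega)$ for which the expected error with $f_t=m_d=0$ exceeds $n^{-\gamma}/\log n$ infinitely often.

**Remark 2.** In [10] the true source is also assumed to be in $C^{k_2}$. Theorem 1 is unchanged under this restriction, because its lower bound uses only compactly supported sources that are bounded in $C^{k_2}$.

### 3.2. Locking of the model component

By Theorem 1, a fixed mesh predicts at the same rate as the exact solution operator. The next theorem shows that it does so by discarding the equation. In this theorem the constants may also depend on $\|m\|_K$ and $\|u_t-m_d\|_{K_d}$.

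**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $m\in H^{k_1}(\Omega)$ and that $u_t-m_d\in H^r(\Omega)$. Then*

(i) $\mathrm{Var}_0\asymp1$;

(ii) $\mathrm{Var}_h\asymp(1+\tau)^{-1}$ *and* $\mathbb E\|\bar u_h\|^2\lesssim(1+\tau)^{-1}$;

(iii) $\mathbb E\|\bar u_h-\bar u_0\|\lesssim n^{1/2}h^2+h^{2-d/2}$.

Since $\min\{nh^4,n^{1-2/r}\}\le\tau\le nh^4$ and $r\ge3$, we have $\tau\to\infty$ if and only if $nh^4\to\infty$. In exactly this case the expected posterior second moment $\mathbb E\|\bar u_h\|^2+\mathrm{Var}_h$ tends to zero.

**Remark 3.** Take $f_t=m\neq0$ and $m_d=0$, so that the prior mean is exactly right. Then $\mathbb E\bar u_0=u_t$, and (ii) gives

$$\mathbb E\|\bar u_h-\bar u_0\|\ge\|u_t\|-C\tau^{-1/2}.$$

Choosing $h\asymp n^{-a}$ with $a$ slightly below $1/4$ shows that the exponent $1/2$ in (iii) cannot be lowered.

### 3.3. The threshold

**Theorem 3.** *In the setting of Theorem 2, let $\Omega=(0,1)$ and $\mathcal Lu=-u''$. Let the mesh be uniform with spacing $h$ and let $x_i=i/(n+1)$. If $n\to\infty$ and $nh^4\to\tau_0\in(0,\infty)$, then $\mathbb E\bar u_h\to Sf_\infty$ in $L^2(\Omega)$, where $f_\infty$ is the minimiser over $\mathcal H(K)$ of*

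$$\|f-m\|_K^2+\|u_t-m_d-Sf\|_{K_d}^2+\frac{\tau_0}{720\,\sigma_\varepsilon^2}\,\|f\|^2.\tag{6}$$

The first two terms in (6) are the source prior and the calibration criterion of [17, 18]. The third is created by the mesh and survives although $h\to0$.

## 4. Example

Consider the equation and grids of Theorem 3. Let $K$ and $K_d$ be Matérn kernels of order $5/2$, so that $k_1=r=3$, and let $k_2=1$. With $N=1/h\asymp n_{\rm FE}$, Theorem 1 gives the following orders.

| Number of elements | Order of $\mathcal E_h$ | Effect of refinement |
|---|---|---|
| $1/h_0\le N\le n^{2/33}$ | $n^{-5/12}$ | none |
| $n^{2/33}\le N\le n^{1/14}$ | $n^{-3/4}N^{11/2}$ | error rises to $n^{-5/14}$ |
| $n^{1/14}\le N\le n^{1/6}$ | $n^{-1/3}N^{-1/3}$ | error falls |
| $n^{1/6}\le N\le n^{3/16}$ | $n^{-1/6}N^{-4/3}$ | error falls |
| $N\ge n^{3/16}$ | $n^{-5/12}$ | none |

Here Theorem 5 of [10], with $q=2$, gives the bound $n^{-5/12}+N^{-2}n^{3/2}$. This guarantees the undiscretised rate when $N\gtrsim n^{23/24}$. The table shows that this rate holds in the worst case if and only if $N\lesssim n^{2/33}$ or $N\gtrsim n^{3/16}$.

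The model component needs a finer mesh. Let $f_t=m\in H^3(\Omega)\setminus\{0\}$ and $m_d=0$. Then $f_\infty\neq m$ in Theorem 3, because the derivative of (6) at $m$ is non-zero. Passing to subsequences and using Theorems 2 and 3, we find that as $n,N\to\infty$,

$$\mathbb E\|\bar u_h-\bar u_0\|\to0\quad\text{if and only if}\quad N/n^{1/4}\to\infty.$$

## 5. Concluding Remarks

For linear elements, and under Assumptions 1 and 2, we have found the exact order of the discretisation term in the error estimate of [10] for statFEM with a discrepancy term.

- Accurate predictions are not evidence that the mesh is adequate. Similarly, a large inferred discrepancy is not evidence against the equation. In Remark 3 the equation and the prior mean are exact, and yet the discrepancy term absorbs the entire response when $nh^4\to\infty$.
- We have assumed that the Galerkin integrals are computed exactly and that the hyperparameters are fixed. Quadrature and hyperparameter estimation are not covered.
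- For $d\ge2$ we have excluded the strip $\Omega\setminus\Omega_h$. Data in it would see the additional gradient jump across $\partial\Omega_h$.
- We have not treated elements of higher degree. There we expect the answer to depend on the approximation power of $V_h\cap H^r$, which is sensitive to the geometry of the mesh.

## 6. Proofs

We first collect standard estimates and sampling inequalities. We then study gradient jumps and the regression operator, and finally prove the main results.

### 6.1. Notation and standard estimates

We write $\|\cdot\|_j$ for the norm of $H^j(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. Let $P$ be the orthogonal projection of $L^2(\Omega)$ onto $V_h$, so that $S_h=S_hP$. We equip $\mathbb R^n$ with $\langle y,y'\rangle_X=n^{-1}\sum_iy_iy_i'$, and put $Dz=(z(x_1),\dots,z(x_n))$ and $\|z\|_X=\|Dz\|_X$. Set

$$\delta=n^{-1/d},\qquad\lambda=\sigma_\varepsilon^2/n,\qquad s=k_2+2,\qquad\eta^2=\tau/n=h\min\{h,\ell\}^3.$$

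Because $d\le3$ and $3\le s\le r$,

$$\lambda\asymp\ell^{2r}\le\ell^{2s},\qquad\delta/\ell\to0,\qquad\delta^4\lesssim n^{-1/3}\lambda.\tag{7}$$

Elliptic regularity [8, Section 6.3] and the Galerkin error estimate give

$$\|Sf\|_{j+2}\lesssim\|f\|_j\quad(0\le j\le k_1),\qquad\|Sf-S_hf\|_0+h\|Sf-S_hf\|_1\lesssim h^2\|f\|_0.\tag{8}$$

The second estimate follows from Céa's lemma and duality [3]. The boundary strip, of width $O(h^2)$, is handled by $\|u\|_{H^1(\Omega\setminus\Omega_h)}\lesssim h\|u\|_2$.

Stein's theorem [16, Chapter VI] extends Sobolev functions from a Lipschitz domain to $\mathbb R^d$, with a norm controlled by the Lipschitz character. It applies uniformly to the domains $\Omega_h$, which are convex and lie between two fixed balls. Extension from $\Omega$ followed by truncation of the Fourier transform at radius $1/t$ gives operators $J_t$, $0<t\le1$, such that

$$\|u-J_tu\|_i\lesssim t^{j-i}\|u\|_j\quad(i\le j),\qquad\|J_tu\|_i\lesssim t^{j-i}\|u\|_j\quad(i\ge j).\tag{9}$$

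Let $a_N(\cdot)$ denote the $N$th singular value of an operator between Hilbert spaces. It equals the distance to the operators of rank less than $N$. For the Sobolev embedding [7, Section 3.3],

$$a_N\big(H^j(\Omega)\hookrightarrow L^2(\Omega)\big)\lesssim N^{-j/d}.\tag{10}$$

In particular, the embedding $\iota\colon\mathcal H(K)\to L^2(\Omega)$ is Hilbert–Schmidt.

Finally, fix a cube contained in every $\Omega_h$ with $h\le h_0$. For $\omega\ge1$, divide it into $\lceil\omega\rceil^d$ equal cubes and place in each a scaled copy of a fixed non-zero smooth bump function. Let $W_\omega$ be the span of these copies. Their supports are disjoint, so

$$\dim W_\omega\ge\omega^d,\qquad\|u\|_j\lesssim\omega^j\|u\|\quad\text{for }u\in W_\omega.\tag{11}$$

### 6.2. Sampling inequalities

The first lemma is standard [1, 20]. We include the argument because we need constants that are uniform in the domain.

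**Lemma 1.** *There is a constant $C_0$ with the following property. Let $G=\Omega_h$, or let $G\in\mathcal T_h$ and $h\ge C_0\delta$. Let $2\le j\le r$ and $z\in H^j(G)$. Then each of the quantities $\|z\|_{L^2(G)}^2$ and $n^{-1}\sum_{x_i\in\bar G}z(x_i)^2$ is at most a constant times the sum of the other and $\delta^{2j}|z|_{H^j(G)}^2$.*

**Proof.** The set $G$ is convex and contains a ball of radius comparable to its diameter. For a large constant $M$, with $M\delta\le\operatorname{diam}G$, cover $G$ with bounded overlap by convex sets $G'=G\cap B(x,M\delta)$, $x\in G$. Each $G'$ contains a ball of radius $\gtrsim M\delta$ and boundedly many data points.

Fix $M$ so large that, by Markov's inequality, the values at the data points in this ball control the maximum over the ball of any polynomial $p$ of degree less than $j$. Then $\|p\|_{L^2(G')}^2\asymp n^{-1}\sum_{x_i\in\bar G'}p(x_i)^2$. Since $j>d/2$, the Bramble–Hilbert lemma [3, Chapter 4] provides such a polynomial with $\|z-p\|_{L^\infty(G')}\lesssim\delta^{j-d/2}|z|_{H^j(G')}$. Apply the triangle inequality and sum over the cover. ∎

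**Lemma 2.**

(a) *For $g\in L^2(\Omega)$ we have $\|Sg-S_hg\|_X^2\lesssim(h^4+h^{4-d}/n)\|g\|_0^2$.*

(b) *For $2\le j\le r$ and $u\in H^j(\Omega)$, the function $v=J_\ell u$ satisfies*
$$\|u-v\|^2+\|u-v\|_X^2+\lambda\|v\|_r^2\lesssim\ell^{2j}\|u\|_j^2.$$

(c) *Let $z=S_hg+v$ with $g\in L^2(\Omega)$ and $v\in H^r(\Omega)$. Each of $\|z\|^2$ and $\|z\|_X^2$ is at most a constant times the sum of the other and $\delta^4(\|g\|_0^2+\|v\|_r^2)$. If $h\ge C_0\delta$, the term $\|g\|_0^2$ may be omitted.*

**Proof.** (a) Put $w=Sg-S_hg$. On a simplex $T$, the scaled Sobolev inequality gives

$$\|w\|_{L^\infty(T)}^2\lesssim h^{-d}\big(\|w\|_{L^2(T)}^2+h^4|Sg|_{H^2(T)}^2\big).$$

The closure of $T$ contains $\lesssim1+nh^d$ data points. Sum over $T$ and use (8).

(b) Combine (9), Lemma 1 and (7).

(c) If $h\ge C_0\delta$, apply Lemma 1 with $j=r$ on each simplex, where $|z|_{H^r(T)}=|v|_{H^r(T)}$. If $h<C_0\delta$, apply it with $j=2$ to $Sg+v$ on $\Omega_h$. By (8) and (a), both norms of $Sg-S_hg$ are then $\lesssim\delta^2\|g\|_0$. ∎

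### 6.3. Gradient jumps and the discrepancy term

The next lemma measures the cost of smoothing a finite element function at a scale $t$ below the mesh size.

**Lemma 3.** *Let $\psi\in L^2(\Omega)$, $w=S_h\psi$ and $0<t\le h$.*

(a) *Every $v\in H^r(\Omega)$ satisfies $\ ht^3\|P\psi\|^2\lesssim\|w-v\|^2+t^{2r}\|v\|_r^2$.*

(b) *If $t\ge\delta$, some $v\in H^r(\Omega)$ satisfies $\ \|w-v\|^2+\|w-v\|_X^2+t^{2r}\|v\|_r^2\lesssim ht^3\|P\psi\|^2$.*

**Proof.** For an interior face $e$ of the mesh (a node if $d=1$), let $\mu_e$ be the length of the jump of $\nabla w$ across $e$. Put $[w]^2=h^{d-2}\sum_e\mu_e^2$. We first show that

$$\|w\|_1\lesssim[w]\asymp\|P\psi\|.\tag{12}$$

For $\phi\in V_h$, integration by parts on each simplex and an inverse estimate give

$$|(\nabla w,\nabla\phi)|\le\sum_e\mu_e\int_e|\phi|\lesssim[w]\,\|\phi\|.$$

With $\phi=w$, Poincaré's inequality yields $\|w\|_1\lesssim[w]$. The same integration by parts shows that $|\mathcal B(w,\phi)|\lesssim([w]+\|w\|_1)\|\phi\|$. Since $\mathcal B(w,P\psi)=\|P\psi\|^2$, we get $\|P\psi\|\lesssim[w]$.

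Conversely, the gradient of $u=SP\psi\in H^2(\Omega)$ has no jumps. The scaled trace inequality and (8) therefore give

$$h^{d-1}\sum_e\mu_e^2\lesssim h^{-1}\|w-u\|_1^2+h\|u\|_2^2\lesssim h\|P\psi\|^2.$$

This proves (12).

(a) By shape regularity, each interior face $e$ contains the centres of $\gtrsim(h/t)^{d-1}$ disjoint balls $O$ of radius $\asymp t$ that lie in the union of the two adjacent simplices. On such a ball, $w$ is an affine function plus or minus $\mu_e\max\{x',0\}$, where $x'$ is the signed distance to $e$. By scaling, the squared $L^2(O)$-distance from $w$ to the polynomials of degree less than $r$ is $\asymp\mu_e^2t^{d+2}$. The Bramble–Hilbert lemma applied to $v$ then gives

$$\mu_e^2t^{d+2}\lesssim\|w-v\|_{L^2(O)}^2+t^{2r}|v|_{H^r(O)}^2.$$

The balls have bounded overlap, and the left-hand sides sum to $\gtrsim ht^3[w]^2$.

(b) Let $\{\chi_a\}_{a\in t\mathbb Z^d}$ be a smooth partition of unity, where $\chi_a$ is supported in the open cube $U_a$ with centre $a$ and side $2t$ and has derivatives of order $i$ bounded by $Ct^{-i}$. If $U_a$ meets $\Omega_h$, let $p_a$ be the affine function that equals $w$ on one of the simplices meeting $U_a$. Let $M_a$ be the sum of $\mu_e$ over the boundedly many interior faces that meet $U_a$.

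The set $U_a\cap\Omega_h$ is convex. Any two simplices that meet it are thus joined by a segment in it that crosses only such faces, each at most once. Hence

$$|\nabla(p_a-w)|\le M_a\quad\text{and}\quad|p_a-w|\lesssim tM_a\qquad\text{on }U_a\cap\Omega_h.$$

Each face meets $\lesssim(h/t)^{d-1}$ cubes, so $t^{d+2}\sum_aM_a^2\lesssim ht^3[w]^2$.

Put $v=\sum_a\chi_ap_a$. Then $v-w=\sum_a\chi_a(p_a-w)$ on $\Omega_h$, and the Leibniz rule gives

$$\sum_{T\in\mathcal T_h}|v-w|_{H^i(T)}^2\lesssim t^{-2i}\,ht^3[w]^2\qquad(0\le i\le r).$$

Since $t\ge\delta$, each cube contains $\lesssim nt^d$ data points, so also $\|v-w\|_X^2\lesssim ht^3[w]^2$. Finally, $v$ is smooth, $w$ is piecewise affine and $ht^{3-2r}\ge1$. Together with (12), this gives $\|v\|_{H^r(\Omega_h)}^2\lesssim ht^{3-2r}[w]^2$. It remains to extend $v|_{\Omega_h}$ to $\Omega$ by Stein's theorem. ∎

For $\psi\in L^2(\Omega)$ define

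$$\Phi(\psi)=\min_{v\in\mathcal H(K_d)}\big\{\|S_h\psi-v\|_X^2+\lambda\|v\|_{K_d}^2\big\}.$$

Let $v_\psi$ be the minimiser and $z_\psi=S_h\psi-v_\psi$ the residual. The functional $\Phi$ is a non-negative quadratic form that depends on $\psi$ only through $P\psi$. We write $\Phi(\cdot,\cdot)$ for its bilinear form.

**Proposition 1.**

(a) *If $0\le j\le r-2$ and $\psi\in H^j(\Omega)$, there is $v\in\mathcal H(K_d)$ such that*
$$\|S_h\psi-v\|^2+\|S_h\psi-v\|_X^2+\lambda\|v\|_{K_d}^2\lesssim\eta^2\|\psi\|_0^2+\ell^{2j+4}\|\psi\|_j^2.$$
*In particular, $\Phi(\psi)$ obeys this bound.*

(b) *For every $\psi\in L^2(\Omega)$ we have $\|z_\psi\|\gtrsim\eta\|P\psi\|$.*

(c) *If $\tau\ge1$, then $\Phi(\psi)\gtrsim\|z_\psi\|^2$.*

(d) *If $h\ge\ell$, then $\Phi(\psi)\asymp\|z_\psi\|^2\asymp\eta^2\|P\psi\|^2$.*

**Proof.** (a) If $h\ge\ell$, use Lemma 3(b) with $t=\ell$. If $h<\ell$, then $\eta=h^2$. Take $v=J_\ell S\psi$ and use (8), Lemma 2(a,b) and $1/n\le\ell^{2j+4}$.

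Applying (a) with $j=0$ to $P\psi$ gives

$$\Phi(\psi)\lesssim(\eta^2+\ell^4)\|P\psi\|^2.\tag{13}$$

(b) Let $t_0=\min\{h,\ell\}$ and $0<\epsilon\le1$. Apply Lemma 3(a) with $t=\epsilon t_0$ and $v=v_\psi$. Since $\ell^{2r}\|v_\psi\|_r^2\lesssim\Phi(\psi)$, we obtain

$$\epsilon^3\eta^2\|P\psi\|^2\lesssim\|z_\psi\|^2+\epsilon^{2r}(t_0/\ell)^{2r}\Phi(\psi)\lesssim\|z_\psi\|^2+\epsilon^{2r}\eta^2\|P\psi\|^2.$$

The last step uses (13) and $(t_0/\ell)^{2r}\ell^4\le t_0^4\le\eta^2$. The constants do not depend on $\epsilon$. As $2r>3$, a small fixed $\epsilon$ lets us absorb the last term.

(c) If $\tau\ge1$, then $h\ge n^{-1/4}\ge C_0\delta$ for large $n$. The claim follows from the last sentence of Lemma 2(c) and (7).

(d) If $h\ge\ell$, then $\eta^2\ge\ell^4$ and $\tau\ge n\ell^4\ge1$. Combine (b), (c) and (13). ∎

### 6.4. The regression operator

Define $\Lambda\colon\mathcal H(K)\oplus\mathcal H(K_d)\to\mathbb R^n$ by $\Lambda(g,v)=D(S_hg+v)$. Then $\Lambda\Lambda^*=K_h(X,X)/n$. For $y\in\mathbb R^n$, the pair $(g_y,v_y)=\Lambda^*(\Lambda\Lambda^*+\lambda)^{-1}y$ minimises

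$$\|y-\Lambda(g,v)\|_X^2+\lambda\|g\|_K^2+\lambda\|v\|_{K_d}^2.\tag{14}$$

Put $\mathcal Iy=S_hg_y+v_y\in L^2(\Omega_h)$, and write $\mathcal Iw=\mathcal IDw$ for a continuous function $w$. Formula (4) becomes $\hat u_h=m_h+\mathcal I(Y-Dm_h)$, so that

$$u_t-\hat u_h=(1-\mathcal I)(u_t-m_d)-(1-\mathcal I)S_hm-\mathcal I\varepsilon.\tag{15}$$

**Proposition 2.**

(a) *For continuous $w$ and any $z=S_hg+v$ with $g\in\mathcal H(K)$ and $v\in\mathcal H(K_d)$,*
$$\|w-\mathcal Iw\|^2\lesssim\|w-z\|^2+\|w-z\|_X^2+\lambda\|g\|_K^2+\lambda\|v\|_{K_d}^2.$$

(b) *The Hilbert–Schmidt norm of $\mathcal I\colon\mathbb R^n\to L^2(\Omega_h)$ satisfies $\|\mathcal I\|_{\rm HS}^2\asymp\ell^{-d}$.*

(c) *Every $u\in H^s(\Omega)$ satisfies $\|u-\mathcal Iu\|\lesssim\ell^s\|u\|_s$. Some $u\in C_c^\infty(\Omega)$ with $\|u\|_{C^s}\le1$ satisfies $\|u-\mathcal Iu\|\gtrsim\ell^s$.*

*These statements remain true if $S_h$ is replaced by $S$ throughout.*

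**Proof.** (a) Let $y=Dw$. The minimum of (14) is at most its value at $(g,v)$. Hence the right-hand side bounds $\|z-\mathcal Iw\|_X^2$, $\lambda\|g-g_y\|_K^2$ and $\lambda\|v-v_y\|_{K_d}^2$ up to a constant. Apply Lemma 2(c) and (7) to $z-\mathcal Iw$.

(b) Let $A=\Lambda\Lambda^*(\Lambda\Lambda^*+\lambda)^{-1}$. Then $D\mathcal Iy=Ay$ and

$$\|Ay\|_X^2+\lambda\|g_y\|_K^2+\lambda\|v_y\|_{K_d}^2=\langle y,Ay\rangle_X.$$

Apply Lemma 2(c) and (7) to $\mathcal Iy$ and sum over an orthonormal basis. This gives

$$\|\mathcal I\|_{\rm HS}^2\lesssim\operatorname{tr}A,\qquad\operatorname{tr}A^2\lesssim\|\mathcal I\|_{\rm HS}^2+n^{-1/3}\operatorname{tr}A.$$

It therefore suffices to prove that $\operatorname{tr}A\lesssim\ell^{-d}\lesssim\operatorname{tr}A^2$.

Let $j\in\{2,r\}$ and $N\le n$. By (10), $\|u\|\lesssim N^{-j/d}\|u\|_j$ on a subspace of codimension less than $N$. By Lemma 1, $\|u\|_X$ obeys the same bound there. Hence $a_N(D\colon H^j\to\mathbb R^n)\lesssim N^{-j/d}$, and this is trivial for $N>n$.

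As an operator on $L^2(\Omega)$, $DS_h$ has rank $\lesssim\max\{h,\delta\}^{-d}$. By Lemma 2(a), its distance to $DS$ is $\lesssim\max\{h,\delta\}^2$. This proves the first of the estimates

$$a_N(DS_h\colon L^2\to\mathbb R^n)\lesssim N^{-2/d},\qquad a_N(S_h\colon L^2\to L^2)\lesssim N^{-2/d},\tag{16}$$

and the second follows in the same way from (8). Composing with $\iota$ and using $k_1+2\ge r$, the product and sum inequalities for singular values give $a_N(\Lambda)\lesssim N^{-r/d}$. Therefore

$$\operatorname{tr}A\lesssim\sum_{N\ge1}\min\{1,\ \ell^{-2r}N^{-2r/d}\}\lesssim\ell^{-d}.$$

For $u\in W_{1/\ell}$, Lemma 1, (7) and (11) give $\|u\|_X^2\gtrsim\|u\|^2\gtrsim\lambda\|u\|_{K_d}^2$. Thus $\Lambda\Lambda^*$ has at least $\ell^{-d}$ eigenvalues $\gtrsim\lambda$, and $\operatorname{tr}A^2\gtrsim\ell^{-d}$.

(c) The upper bound follows from (a) with $g=0$ and Lemma 2(b). For the lower bound let $\omega=M/\ell$, and let $u_1,\dots,u_N$ be the $L^2$-normalised bumps that span $W_\omega$. Once $n$ is so large that $\omega\delta\le1$, we have $\|u\|_X\lesssim\|u\|$ on $W_\omega$. Hence, with constants independent of $M$,

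$$\sum_{i=1}^N\|\mathcal Iu_i\|^2\lesssim\|\mathcal I\|_{\rm HS}^2\lesssim M^{-d}N.$$

Fix $M$ so that the sum is at most $N/4$. Averaging over signs shows that some $u=N^{-1/2}\sum_i\pm u_i$ has $\|\mathcal Iu\|\le1/2$. Since $\|u\|=1$ and $\|u\|_{C^s}\lesssim\ell^{-s}$, rescaling proves the claim.

With $S$ in place of $S_h$, the inequalities of Lemma 2(c) that we have used follow directly from Lemma 1 and (8). The rest of the proof is unchanged. ∎

### 6.5. Proofs of main results

**Proof of Theorem 1.** Let $b$ be a fixed element and $\zeta$ a centred Gaussian element of a Hilbert space. Jensen's inequality and symmetry give $\mathbb E\|b+\zeta\|\ge\max\{\|b\|,\mathbb E\|\zeta\|\}$. Moreover, $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$, so Hölder's inequality yields

$$\mathbb E\|b+\zeta\|\asymp\|b\|+(\mathbb E\|\zeta\|^2)^{1/2}.$$

We apply this to (15). By Proposition 2(b), $\mathbb E\|\mathcal I\varepsilon\|^2=\lambda\|\mathcal I\|_{\rm HS}^2\asymp n^{-1+d/(2r)}$. By (8) and Proposition 2(c), the first term of (15) has worst-case norm $\asymp\ell^s$. For the lower bound, take $m=m_d=0$ and let $f_t$ be a fixed small multiple of $\mathcal Lu$. Thus

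$$\mathcal E_h\asymp R_n+\beta,\qquad\text{where}\quad\beta=\sup_{\|m\|_{k_2}\le1}\|(1-\mathcal I)S_hm\|.$$

With $S$ in place of $S_h$, Proposition 2(c) gives $\beta\lesssim\ell^s$, so $\mathcal E_0\asymp R_n$. It remains to prove that

$$\beta\lesssim F+\ell^s\qquad\text{and}\qquad F\lesssim\beta+\ell^s.\tag{17}$$

Put $\omega_*=\tau^{1/(2k_1)}$. Then

$$F=n^{-1/2}\tau^{-1/2}\min\{\omega_*,1/h\}^{2k_1-k_2}.\tag{18}$$

The product $\omega_*h$ increases with $h$ and equals one at $h=h_*\ge\ell$. This also proves (5).

Take $y=DS_hm$ in (14) and minimise over $v$ first. We find that $(1-\mathcal I)S_hm=z_\psi$, where $\psi=m-\hat g$ and $\hat g$ minimises $\Phi(m-g)+\lambda\|g\|_K^2$. The optimality condition is

$$\Phi(\psi,\phi)=\lambda\langle\hat g,\phi\rangle_K\qquad\text{for all }\phi\in\mathcal H(K).\tag{19}$$

*Step 1: an upper bound for all $h$.* Let $\|m\|_{k_2}\le1$, $\omega=\max\{1,\omega_*\}$ and $g=J_{1/\omega}m$. By (9),

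$$\|m-g\|_0\lesssim\omega^{-k_2},\qquad\|m-g\|_{k_2}\lesssim1,\qquad\|g\|_K\lesssim\omega^{k_1-k_2}.$$

Apply Proposition 1(a) to $m-g$ with $j=k_2$, and insert the resulting pair $(g,v)$ in Proposition 2(a). This gives

$$\beta^2\lesssim\eta^2\omega^{-2k_2}+\ell^{2s}+\lambda\omega^{2(k_1-k_2)}\lesssim n^{-1}\tau^{1-\theta}+\ell^{2s}.$$

The first inequality in (17) follows for $h\le h_*$.

*Step 2: an upper bound for $h\ge h_*$.* On each simplex $T$, let $b_T$ be the affine copy of a fixed non-zero, non-negative smooth function with compact support in the open reference simplex. For $\phi\in L^2(\Omega)$, let $p_T$ be the affine function such that $\int_Tb_Tp_Tp=\int_T(P\phi)p$ for all affine $p$. Put $L\phi=\sum_Tb_Tp_T\in C_c^\infty(\Omega)$. By construction and scaling,

$$PL\phi=P\phi,\qquad\|L\phi\|_K\lesssim h^{-k_1}\|P\phi\|.$$

Let $\|m\|_{k_2}\le1$ and $g^*=J_hm+L(m-J_hm)$. Then $P(m-g^*)=0$, so $\Phi(m-g^*)=0$. By the minimality of $\hat g$ and (9), $\|\hat g\|_K\le\|g^*\|_K\lesssim h^{k_2-k_1}$. Taking $\phi=L\psi$ in (19) gives

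$$\Phi(\psi)=\Phi(\psi,L\psi)\lesssim\lambda h^{k_2-2k_1}\|P\psi\|.$$

Proposition 1(d) now yields $\|z_\psi\|\lesssim\lambda h^{k_2-2k_1}/\eta\asymp F$. This completes the proof of the first inequality in (17).

*Step 3: a prior mean that is hard to cancel.* Nodal interpolation and (11) give $\|u-Pu\|\lesssim(h\omega)^2\|u\|$ on $W_\omega$. Hence there is $c_0\in(0,1]$ such that $\|Pu\|\ge\|u\|/2$ on $W_\omega$ whenever $1\le\omega\le c_0/h$. We may assume that $h_0\le c_0$.

Fix such an $\omega$. By (10), $\iota$ is within distance $C\omega^{-k_1}$ of an operator of rank less than $\dim W_\omega$. Choose $m\in W_\omega$ such that $\|Pm\|=1$ and $Pm$ is orthogonal to the range of this operator. Then $\|m\|_j\lesssim\omega^j$ and $|(g,Pm)|\le C\omega^{-k_1}\|g\|_K$ for all $g\in\mathcal H(K)$. For this $m$ we therefore have

$$\|P\psi\|\ge(m-\hat g,Pm)\ge1-C\omega^{-k_1}\|\hat g\|_K,\qquad\beta\gtrsim\omega^{-k_2}\eta\,\|P\psi\|.\tag{20}$$

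The second inequality uses Proposition 1(b).

*Step 4: the lower bound for $h\ge\ell$.* Here $\tau\ge1$. Use Step 3 with $\omega=\min\{\omega_*,c_0/h\}$. Taking $\phi=\hat g=m-\psi$ in (19) and using Proposition 1(d), we get

$$\lambda\|\hat g\|_K^2=\Phi(\psi,m)-\Phi(\psi)\le\Phi(\psi)^{1/2}\Phi(m)^{1/2}\lesssim\eta^2\|P\psi\|.$$

By (20), either $\|P\psi\|\ge1/2$ or $\|\hat g\|_K\gtrsim\omega^{k_1}$. Since $\omega^{2k_1}\le\tau$ and $\eta^2/\lambda\asymp\tau$, both cases give $\|P\psi\|\gtrsim\omega^{2k_1}/\tau$. By (20) and (18),

$$\beta\gtrsim\eta\,\tau^{-1}\omega^{2k_1-k_2}\asymp F.$$

*Step 5: the lower bound for $h<\ell$.* If $\tau\le1$, then $F\le n^{-1/2}\le\ell^s$. If $k_1=r-2$, then (5) gives $F\le\ell^{r\theta+2(1-\theta)}=\ell^s$. We may therefore assume that $\tau>1$ and $k_1\ge r-1$.

Let $\omega=M\omega_*$ with a constant $M\ge1$. Since

$$(\omega_*h)^{2k_1}=h^{2k_1+4}\ell^{-2r}\le\ell^2,$$

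Step 3 applies once $n$ is large. Comparing $\hat g$ with $g=0$ and using Proposition 1(a) with $j=r-2$ gives

$$\|\hat g\|_K^2\le\Phi(m)/\lambda\lesssim\tau+\omega^{2r-4}\le2M^{-2}\omega^{2k_1},$$

with a constant independent of $M$. For a large fixed $M$, (20) yields $\|P\psi\|\ge1/2$ and then $\beta\gtrsim\eta\omega_*^{-k_2}=F$. This proves (17). ∎

**Proof of Corollary 1 and Remark 1.** Because $2r-3\le2k_1+1$, we have $2r\gamma\le s$, with equality if and only if $k_1=r-2$. Parts (i) and (ii) follow from Theorem 1 and (5).

For fixed $h$ and large $n$, (5) gives $F=O(\ell^{2r-3/2})=O(\ell^s)$. To prove (iii), it remains to check that $2r\gamma<\min\{s,r-d/2\}$. This is clear if $r\ge s+d/2$. In the only other case, $d=1$ and $r=s$. Then $k_1\ge k_2+1$, and so

$$2r\gamma\le r-\frac{2k_2+1}{2k_2+3}\le r-\frac35<r-\frac12.$$

In the situation of (iii) with $h\asymp h_*$, (17) gives $\beta\asymp n^{-\gamma}$, and $\ell^s=o(n^{-\gamma})$. If $f_t=m$ and $m_d=0$, the first term of (15) is $O(\ell^s)$, which proves the first claim of Remark 1. The second follows from the uniform boundedness principle, applied on $H^{k_2}(\Omega)$ to the continuous seminorms $m\mapsto n^\gamma(\log n)\|(1-\mathcal I)S_hm\|$. ∎

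**Proof of Theorem 2.** Let $G_d=K_d(X,X)/n$ and $\Gamma=(G_d+\lambda)^{-1/2}$. The usual ridge regression identity is

$$\lambda\|\Gamma y\|_X^2=\min_{v\in\mathcal H(K_d)}\big\{\|y-Dv\|_X^2+\lambda\|v\|_{K_d}^2\big\}.\tag{21}$$

In particular, $\|\Gamma Dv\|_X\le\|v\|_{K_d}$. Define $B_h=\Gamma DS_h\colon\mathcal H(K)\to\mathbb R^n$, so that $\|B_h\phi\|_X^2=\Phi(\phi)/\lambda$. Put $\Sigma_h=(1+B_h^*B_h)^{-1}$ and $\xi=\Gamma(Y-Dm_d)$. Gaussian conditioning and the Woodbury identity give

$$\bar u_h=S_h\Sigma_h(m+B_h^*\xi),\qquad\mathrm{Var}_h=\|S_h\Sigma_h^{1/2}\|_{\rm HS}^2,\tag{22}$$

where $S_h$ maps $\mathcal H(K)$ to $L^2(\Omega_h)$. The same formulas hold for $\bar u_0$ and $\mathrm{Var}_0$, with $B_0$ and $\Sigma_0$ defined from $S$.

The mean of $\xi$ has norm at most $\|u_t-m_d\|_{K_d}$, and its covariance operator is $\lambda\Gamma^2\preceq1$. Hence, for every linear map $H$,

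$$\mathbb E\|H\xi\|^2\lesssim\|H\|_{\rm HS}^2.\tag{23}$$

The operators $\Sigma_h^{1/2}$ and $\Sigma_h^{1/2}B_h^*$ are contractions. So (22) and (23) give $\mathbb E\|\bar u_h\|^2\lesssim\mathrm{Var}_h$, and likewise $\mathbb E\|\bar u_0\|^2\lesssim\mathrm{Var}_0$.

(i) Since $\|B_0\phi\|_X\le\|S\phi\|_{K_d}\lesssim\|\phi\|_K$, we have $\mathrm{Var}_0\asymp\|S\|_{\rm HS}^2$. This is bounded above because $\iota$ is Hilbert–Schmidt. To bound it below, fix a non-zero $u\in W_1$ and test with $\phi_0=\mathcal Lu\in\mathcal H(K)$.

(ii) Proposition 1(b,c) for $\tau\ge1$, and the bound $\|P\phi\|\lesssim\|\phi\|_K$, give

$$(1+\tau)\|P\phi\|^2\lesssim\|\phi\|_K^2+\Phi(\phi)/\lambda=\|\Sigma_h^{-1/2}\phi\|_K^2.$$

Thus $P\Sigma_h^{1/2}$ has operator norm $\lesssim(1+\tau)^{-1/2}$. By (16) and $d\le3$, the Hilbert–Schmidt norm of $S_h$ on $L^2(\Omega)$ is bounded. Since $S_h=S_hP$, we get $\mathrm{Var}_h\lesssim(1+\tau)^{-1}$.

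Conversely, (8) gives $\|S_h\phi_0\|\gtrsim1$. Proposition 1(a) with $j=r-2$ then yields

$$\mathrm{Var}_h\ge\frac{\|S_h\phi_0\|^2}{\|\phi_0\|_K^2+\Phi(\phi_0)/\lambda}\gtrsim\frac1{1+\tau}.$$

(iii) Let $\rho=n^{1/2}h^2+h^{2-d/2}$. If $\rho>1$, the claim follows from the moment bounds above, so assume that $\rho\le1$. Since $\iota$ is Hilbert–Schmidt and $\Gamma\preceq\lambda^{-1/2}$, Lemma 2(a) and (8) show that, as operators on $\mathcal H(K)$,

$$\|B_h-B_0\|_{\rm HS}\lesssim\rho,\qquad\|S_h-S\|_{\rm HS}\lesssim h^2.$$

In particular, $B_h$ is uniformly bounded. By the identity $\Sigma_h-\Sigma_0=\Sigma_h(B_0^*B_0-B_h^*B_h)\Sigma_0$, both $S_h\Sigma_h-S\Sigma_0$ and $S_h\Sigma_hB_h^*-S\Sigma_0B_0^*$ have Hilbert–Schmidt norm $\lesssim\rho$. The claim follows from (22) and (23). ∎

**Proof of Theorem 3.** Put $\kappa=\tau_0/(720\sigma_\varepsilon^2)$ and regard $S$ as a map from $\mathcal H(K)$ to $\mathcal H(K_d)$. Write $B_h=US+Z\iota$, where

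$$U=\Gamma D\colon\mathcal H(K_d)\to\mathbb R^n,\qquad Z=\Gamma D(S_h-S)\colon L^2(\Omega)\to\mathbb R^n.$$

The operator $U$ is a contraction, and $Z$ is uniformly bounded by Lemma 2(a).

Let $\iota_d$ be the embedding of $\mathcal H(K_d)$ in $L^2(\Omega)$. By Lemma 1 and (7), there is $c_1>0$ such that $D^*D+\lambda\succeq c_1\iota_d^*\iota_d+\lambda/2$ on $\mathcal H(K_d)$ for large $n$. Hence

$$0\preceq1-U^*U=\lambda(D^*D+\lambda)^{-1}\preceq\lambda(c_1\iota_d^*\iota_d+\lambda/2)^{-1}.$$

Since $\iota_d$ is injective, $U^*U\to1$ strongly.

We next show that for every $\psi\in L^2(\Omega)$,

$$\|Z\psi\|_X^2\to\kappa\|\psi\|^2\qquad\text{and}\qquad U^*Z\psi\to0.\tag{24}$$

By density we may take $\psi\in C^\infty[0,1]$, and constants may depend on $\psi$. For this equation $S_h\psi$ is the nodal interpolant of $S\psi$. Taylor's formula gives, uniformly in $x$,

$$(S_h-S)\psi(x)=h^2\psi(x)\big(b(x/h)-\tfrac1{12}\big)+O(h^3),$$

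where $b$ is the $1$-periodic function with $b(t)=\frac1{12}-\frac12t(1-t)$ on $[0,1]$. It satisfies $\int_0^1b=0$ and $\int_0^1b^2=1/720$.

Let $y=\lambda^{-1/2}h^2D(\psi\,b(\cdot/h))$. Since $h^4/\lambda\to\tau_0/\sigma_\varepsilon^2$ and $nh\to\infty$,

$$Z\psi=\lambda^{1/2}\Gamma y-\tfrac1{12}h^2U\psi+O(h)=\lambda^{1/2}\Gamma y+o(1),\qquad\|y\|_X^2\to\kappa\|\psi\|^2.$$

The function $\psi\,b(\cdot/h)$ has a primitive of size $O(h)$ and a Lipschitz constant $O(1/h)$. The partial sums $n^{-1}\sum_{i\le j}y_i$ are therefore $O(h+1/(nh))=O(h)$. Summation by parts, the interpolation inequality $\ell\|v\|_1\lesssim\|v\|+\ell^r\|v\|_r$ and Lemma 1 give

$$|\langle y,Dv\rangle_X|\lesssim h\|v\|_1\lesssim(h/\ell)\big(\|v\|_X^2+\lambda\|v\|_{K_d}^2\big)^{1/2}.$$

Here $h/\ell\to0$ because $r>2$. By (21),

$$\|y\|_X^2-\lambda\|\Gamma y\|_X^2=\sup_v\big\{2\langle y,Dv\rangle_X-\|v\|_X^2-\lambda\|v\|_{K_d}^2\big\}\lesssim(h/\ell)^2\to0.$$

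This proves the first limit in (24). The second follows from

$$\|\lambda^{1/2}U^*\Gamma y\|_{K_d}^2=\langle y,\lambda G_d(G_d+\lambda)^{-2}y\rangle_X\le\langle y,G_d(G_d+\lambda)^{-1}y\rangle_X=\|y\|_X^2-\lambda\|\Gamma y\|_X^2.$$

By polarisation, $Z^*Z\to\kappa$ weakly. Since $\iota$ is compact, $\iota^*Z^*Z\iota\to\kappa\iota^*\iota$ and $U^*Z\iota\to0$ in operator norm. Therefore $B_h^*B_h\to S^*S+\kappa\iota^*\iota$ strongly, and

$$B_h^*\,\mathbb E\xi=B_h^*U(u_t-m_d)\to S^*(u_t-m_d).$$

The resolvents $\Sigma_h$ converge strongly as well, so

$$\Sigma_h(m+B_h^*\mathbb E\xi)\to(1+S^*S+\kappa\iota^*\iota)^{-1}\big(m+S^*(u_t-m_d)\big)\quad\text{in }\mathcal H(K).$$

The limit is the minimiser $f_\infty$ of (6). The theorem now follows from (22) and (8). ∎
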